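\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\Hb}{\bar{H}}
\newcommand{\ob}{\bar{\omega}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Multistep splitting preconditioned GMRES for consistent and\\ inconsistent singular systems in finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMRES preconditioned by several steps of a semiconvergent matrix splitting iteration is known to solve consistent singular systems in exact arithmetic.
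We extend this result to floating point arithmetic with modified Gram--Schmidt orthogonalization, to inexact inner iterations, and to arbitrary right-hand sides $b$.
We assume that the errors are below an explicit threshold and that the preconditioned matrix is nonsingular on the range of the coefficient matrix.
The latter condition is necessary for solving all consistent systems, even in exact arithmetic.
If the inner steps are accurate to the order of the unit roundoff $\uu$, then some computed iterate, of index at most the rank, has residual norm at most $\|(I-P)b\|+O(\uu)$.
Here $P$ projects onto that range along the null space of the preconditioned matrix.
For consistent systems, a forward error $O(\uu)$ is also attained.
If $P$ is orthogonal, as for the Hermitian and skew-Hermitian splitting of a positive semidefinite matrix, the normal equations are solved with residual $O(\sqrt{\uu})$.
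Within our error model, neither this square root nor the factor $\|P\|$ in the residual bound for consistent systems can be removed.
\end{abstract}

\section{Introduction}
This paper concerns linear systems
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{n\times n},\quad r=\rank A\ge1,
\end{equation}
in which $A$ may be singular and $b$ need not belong to the range $\Ra(A)$.
We write $\Nu(A)$ for the null space and $\|\cdot\|$ for the Euclidean norm.

In exact arithmetic, the behavior of the generalized minimal residual (GMRES) method on \eqref{eq:sys} is well understood.
It solves every consistent system if $\Ra(A)\cap\Nu(A)=\{0\}$, and it finds a least squares solution for every $b$ if $\Nu(A)=\Nu(A^\T)$ \cite[Theorems 2.6, 2.4]{BW}; see also \cite{HS}.
Morikuni \cite{Mor}, following \cite{MH}, used $\ell$ steps of the iteration given by a splitting $A=M-N$ as a right preconditioner.
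His main result \cite[Theorem 2.4]{Mor} states that if $H=M^{-1}N$ is semiconvergent, i.e., if $\lim_i H^i$ exists, then the method solves \eqref{eq:sys} without breakdown for every $b\in\Ra(A)$, every initial iterate, and every $\ell$.
Exact arithmetic conditions for general right preconditioners are studied in \cite{JC}.

Morikuni's theorem depends on the Krylov basis staying in $\Ra(A)$.
Rounding errors move the basis out of $\Ra(A)$, and an inconsistent $b$ puts it outside from the start.
The basis can then approach a null vector of the preconditioned matrix.
Morikuni and Rozlo\v{z}n\'{\i}k \cite{MR} bounded the singular values of the exact Hessenberg matrix.
They showed by experiments that accuracy suffers from inconsistency and from large angles between the ranges of the matrix and its transpose.
For an inconsistent problem, Liao et al.\ \cite{LHMY} observed that the relative residual of the normal equations falls to $10^{-8}$ in double precision and to $10^{-16}$ in quadruple precision, and then increases.
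They and Sugihara et al.\ \cite{SHL} proposed other ways of solving the Hessenberg problem.
These papers do not prove an attainable accuracy for the complete floating point algorithm.

Such proofs exist for nonsingular systems, for Householder GMRES \cite{DGRS}, modified Gram--Schmidt GMRES \cite{PRS}, and flexible GMRES \cite{CD}.
For singular systems, Higham and Knight \cite{HK} analyzed stationary iterations alone.
Inexact inner solves for a fixed number of splitting steps were tested in \cite{Mor} without a guarantee.
G\"uttel and Nyman \cite{GN} recently treated inexact preconditioning in exact arithmetic, assuming that the field of values of the preconditioned matrix excludes zero.

We prove a finite precision version of Morikuni's theorem that holds for all $b\in\R^n$.
We replace semiconvergence by the weaker condition that the preconditioned matrix is nonsingular on $\Ra(A)$, and we require the errors to satisfy the bound \eqref{eq:small}.
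Let $P$ be the projector onto $\Ra(A)$ along $M\Nu(A)$.
If the inner steps have errors of the order of the unit roundoff $\uu$, then the unmodified algorithm computes an iterate with
\[
\|b-Ax_k\|\le\|(I-P)b\|+O(\uu),\qquad k\le r.
\]
This holds although the Hessenberg matrix may become severely ill-conditioned.
For consistent systems, we also bound the forward error, and we show that small inner errors need not be $O(\uu)$ for the residual to reach $O(\uu)$.
Setting all errors to zero recovers \cite[Theorem 2.4]{Mor}.
Our bounds concern a suitable iterate; later iterates can be worse.

The analysis measures each residual by its component in $\Ra(A)$, a decomposition related to that in \cite{HS}.
Three further ideas come from earlier work: Bj\"orck's identity for the loss of orthogonality \cite{Bj}, the link between that loss and a small residual \cite{PS,PRS}, and the decay of the solution coefficients with the residual \cite{SS}.

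Section \ref{sec:alg} describes the method and the error model.
Section \ref{sec:main} proves the main bounds.
Section \ref{sec:fp} applies them to floating point arithmetic and to two particular splittings.
Section \ref{sec:ex} gives examples on sharpness, and section \ref{sec:conc} concludes.

\section{GMRES preconditioned by inexact matrix splitting iterations}\label{sec:alg}
Let $A=M-N$ with $M$ nonsingular, and put $H=M^{-1}N$ and $G=NM^{-1}=MHM^{-1}$.
The preconditioning and preconditioned matrices for $\ell$ inner steps are
\[
C=\sum_{i=0}^{\ell-1}H^iM^{-1},\qquad B=AC=I-G^\ell .
\]
The method is that of \cite[Algorithm 2.1]{Mor}.
Given $x_0$, set $r_0=b-Ax_0$, $\beta=\|r_0\|$, and $v_1=r_0/\beta$.
Step $k=1,2,\dots$ consists of the following operations.
\begin{enumerate}
\item Obtain $z_k$ from $\ell$ steps of $Mz^{(i+1)}=Nz^{(i)}+v_k$ with $z^{(0)}=0$.
\item Set $w:=Az_k$. For $i=1,\dots,k$, set $h_{ik}:=v_i^\T w$ and $w:=w-h_{ik}v_i$.
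\item Set $h_{k+1,k}:=\|w\|$ and, if this is nonzero, $v_{k+1}:=w/h_{k+1,k}$.
\item Compute the minimizer $y_k$ of $\|\beta e_1-\Hb_ky\|$, and set $x_k:=x_0+Z_ky_k$.
\end{enumerate}
Here $\Hb_k=(h_{ij})\in\R^{(k+1)\times k}$, $Z_k=[z_1,\dots,z_k]$, and $V_k=[v_1,\dots,v_k]$.
Step $k$ can be executed if $\beta\ne0$ and $h_{j+1,j}\ne0$ for all $j<k$.
We say that there is \emph{no breakdown through step $k$} if, in addition, $\Hb_k$ has full column rank.

We begin with an elementary criterion, which is a form of the index-one condition of \cite{BW,MH}.

\begin{proposition}\label{prop:cond}
The matrix $B$ is injective on $\Ra(A)$ if and only if
\begin{equation}\label{eq:cond}
\text{$1$ is not a defective eigenvalue of $H$, and no eigenvalue $\mu\ne1$ of $H$ has $\mu^\ell=1$.}
\end{equation}
If \eqref{eq:cond} fails, the exact method breaks down without a solution for some $b\in\Ra(A)$.
\end{proposition}
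\begin{proof}
The subspace $\Ra(A)=\Ra(I-G)$ is invariant under $G$.
The restriction of $G$ to it has all the eigenvalues $\mu\ne1$ of $G$.
It has the eigenvalue $1$ exactly when $\Ra(I-G)\cap\Nu(I-G)\ne\{0\}$, i.e., when $1$ is defective.
Since $B=I-G^\ell$, the equivalence follows.
If $0\ne b\in\Ra(A)\cap\Nu(B)$ and $x_0=0$, then $Az_1=0$ and the method stops with residual $b$.
\end{proof}

Semiconvergence means that $1$ is not defective and that all other eigenvalues lie in the open unit disk, so it implies \eqref{eq:cond} for every $\ell$.
We assume \eqref{eq:cond} from now on.
Then $\Ra(B)=\Ra(A)$ and $\R^n=\Ra(A)\oplus\Nu(B)$.
Moreover, $\Nu(B)=M\Nu(A)$, since $M\Nu(A)\subseteq\Nu(B)$ and the dimensions agree.
Let $P$ be the projector onto $\Ra(A)$ along $\Nu(B)$, so that $PA=A$ and $PB=BP=B$.
Define
\[
\chi=\|P\|\ge1,\qquad \omega=\|(I-P)b\|,
\]
and fix $\sigma>0$ such that $\|Bv\|\ge\sigma\|v\|$ for all $v\in\Ra(A)$.
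We have $\|I-P\|\le\chi$, because $\|I-P\|=\|P\|$ for projectors other than $0$ and $I$ \cite{Sz}.
Let $u_*\in\Ra(A)$ solve $Bu_*=Pr_0$, and let $x_*=x_0+Cu_*$.
Then $Ax_*=Pb$ and $\|b-Ax_*\|=\omega$.
Thus $x_*$ solves \eqref{eq:sys} if $b\in\Ra(A)$, and it is a least squares solution if $P$ is orthogonal.

\subsection{Error model}
Hereafter $r_0=b-Ax_0$ is exact, whereas $\beta$, $\Hb_k$, $Z_k$, $y_k$, and $x_k$ are the computed quantities.
The vectors $v_j$ are the computed basis vectors scaled to have norm exactly one.
If $\beta=0$ or $h_{k+1,k}=0$, the missing basis vector is any unit vector.
Write $V_k^\T V_k=I+U_k+U_k^\T$ with $U_k$ strictly upper triangular.
We assume that there are $\delta,\eps,\eta\ge0$ for which (E1) holds, and (E2)--(E4) hold at every step $k\le r$ that can be executed.
\begin{enumerate}
\item[(E1)] $\beta v_1=r_0+f$ with $\|f\|\le\delta$.
\item[(E2)] $V_{k+1}\Hb_k=AZ_k+F_k$ with $\|F_k\|\le\eps$, and $\|U_{k+1}\Hb_k\|\le\eps$.
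\item[(E3)] $\|AZ_k-BV_k\|\le\eta$.
\item[(E4)] If $\sigma_{\min}(\Hb_k)>\eps$, then $y_k$ minimizes $\|\beta e_1+\Delta g-(\Hb_k+\Delta\Hb)y\|$ for some $\|\Delta g\|\le\delta$ and $\|\Delta\Hb\|\le\eps$, and $\|A\|\,\|x_k-x_0-Z_ky_k\|\le\delta+\eps\|y_k\|$.
\end{enumerate}
The basis is not assumed to be nearly orthonormal.
The parameter $\eta$ describes the inner iterations, while $\delta$ and $\eps$ describe the outer ones.
Section \ref{sec:fp} verifies the model in floating point arithmetic.
Our smallness assumption is
\begin{equation}\label{eq:small}
a:=\frac{\chi\eps+\eta}{\sigma}\le\frac1{40}.
\end{equation}
We also use the abbreviations
\begin{equation}\label{eq:abbr}
\ob=\omega+\chi\delta,\qquad \tau=\chi\eps\|u_*\|+a\ob,\qquad \alpha=\ob+\chi\eps\|u_*\|\ \ge\ \tau .
\end{equation}
The letter $c$ denotes absolute constants, which may change from line to line.

\section{Residual and error bounds}\label{sec:main}
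Conditions \eqref{eq:cond}, (E1)--(E4), and \eqref{eq:small} are assumed in this section.
We embed $\R^j$ in $\R^{j+1}$ by appending a zero, and so we may omit the subscripts of $V$, $U$, $Z$, $F$, and $\Hb$.
For coordinate vectors $t$, define the seminorm
\[
\|t\|_P=\|PVt\|,
\]
which comes from a semi-inner product.

\begin{lemma}\label{lem:basic}
Let $k=0$, or let $k\le r$ be an executable step.
For $y\in\R^k$, $\xi\in\R$, and $t=\xi\beta e_1-\Hb y$, we have
\begin{gather}
\|Vt\|\le\|t\|+\eps\|y\|,\qquad \|(I-P)Vt\|\le|\xi|\ob+\chi\eps\|y\|,\label{eq:b1}\\
\bigl|\,\|t\|-\|t\|_P\bigr|\le|\xi|\ob+3\chi\eps\|y\|,\label{eq:b2}\\
PV\Hb y=BPVy+g,\qquad g\in\Ra(A),\quad \|g\|\le a\sigma\|y\|,\label{eq:b3}\\
\sigma\|PVy-\xi u_*\|\le\|t\|_P+|\xi|\chi\delta+a\sigma\|y\|.\label{eq:b4}
\end{gather}
\end{lemma}
\begin{proof}
Since $Ue_1=0$, (E2) gives $\|Ut\|\le\eps\|y\|$.
From $\|Vt\|^2=\|t\|^2+2t^\T Ut$ we obtain
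\[
\|t\|-2\eps\|y\|\le\|Vt\|\le\|t\|+\eps\|y\|.
\]
Next, $Vt=\xi(r_0+f)-AZy-Fy$, so $(I-P)Vt=\xi(I-P)(b+f)-(I-P)Fy$.
These relations yield \eqref{eq:b1} and \eqref{eq:b2}.
Multiplying (E2) by $P$ gives \eqref{eq:b3} with $g=(AZ-BV)y+PFy$.
Finally, $PVt=-B(PVy-\xi u_*)+\xi Pf-g$ and $PVy-\xi u_*\in\Ra(A)$, which proves \eqref{eq:b4}.
\end{proof}

We next introduce auxiliary vectors that the algorithm never computes.
Let $q_k\in\R^k$ minimize $\|\beta e_1-\Hb y\|_P$, with $q_0=0$, and put
\[
t_k=\beta e_1-\Hb q_k,\qquad s_k=\|t_k\|_P .
\]
The sequence $s_k$ is nonincreasing, and $t_k$ is orthogonal to $\Ra(\Hb_k)$ in the semi-inner product.
Let $m$ be the smallest $k\ge0$ such that
\begin{equation}\label{eq:stop}
s_k\le\max\{5\chi\eps\|q_k\|,\ 20\tau\}.
\end{equation}
When the upper triangular matrix $[\beta e_1,\Hb_{k-1}]$ is nonsingular, each $y\in\R^k$ has a unique representation $y=\xi(y)\beta e_1-\Hb w$ with $w\in\R^{k-1}$.
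The linear functional $\xi(\cdot)$ is unchanged by appending zeros.

\begin{lemma}\label{lem:key}
The index $m$ exists, $m\le r$, and there is no breakdown through step $m$.
For $1\le k\le m$, put $\Lambda_k=2+\ob/s_{k-1}$.
Then $a\Lambda_k\le1/10$, and every $y\in\R^k$ satisfies
\begin{gather}
\|y\|\le2\|y\|_P+\ob|\xi(y)|,\qquad |\xi(y)|\le\|y\|_P/s_{k-1},\qquad \|y\|\le\Lambda_k\|y\|_P,\label{eq:k1}\\
\|\Hb y\|_P\ge0.9\,\sigma\|y\|_P,\qquad 3\chi\eps\|y\|\le\tfrac13\|\Hb y\|_P,\qquad \|\Hb y\|\le\tfrac43\|\Hb y\|_P.\label{eq:k2}
\end{gather}
Moreover, $\sigma_{\min}(\Hb_k)\ge0.6\,\sigma/\Lambda_k$.
\end{lemma}
\begin{proof}
We use induction on $k\ge1$.
Suppose that \eqref{eq:stop} fails at $0,\dots,k-1$ and that the estimates hold at the positive indices below $k$.
Then $\Hb_{k-1}$ has full column rank, and $s_{k-1}>0$ shows that $\beta e_1\notin\Ra(\Hb_{k-1})$.
Hence $[\beta e_1,\Hb_{k-1}]$ is nonsingular, and step $k$ can be executed.

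Write $y\in\R^k$ as $y=\xi t_{k-1}+\Hb w$, where $\xi=\xi(y)$ and $w\in\R^{k-1}$.
Orthogonality gives
\begin{equation}\label{eq:pyth}
\|y\|_P^2=\xi^2s_{k-1}^2+\|\Hb w\|_P^2,
\end{equation}
which proves the second inequality in \eqref{eq:k1}.
We use \eqref{eq:b2}, then the failure of \eqref{eq:stop} and \eqref{eq:k2} at index $k-1$, to obtain
\begin{align*}
\|y\|&\le\|y\|_P+|\xi|\ob+3\chi\eps|\xi|\,\|q_{k-1}\|+3\chi\eps\|w\|\\
&\le\|y\|_P+|\xi|\ob+\tfrac35|\xi|s_{k-1}+\tfrac13\|\Hb w\|_P\ \le\ 2\|y\|_P+|\xi|\ob .
\end{align*}
This proves \eqref{eq:k1}.
Since $s_{k-1}>20\tau\ge20a\ob$, we have $a\Lambda_k\le1/20+1/20$.

By \eqref{eq:k1}, $PV_k$ has $k$ independent columns in $\Ra(A)$.
Thus $k\le r$, and the error model applies at step $k$.
We have $a\sigma\|y\|\le0.1\,\sigma\|y\|_P$, so \eqref{eq:b4} with $\xi=0$ gives the first inequality in \eqref{eq:k2}.
The second follows from $3\chi\eps\|y\|\le0.3\,\sigma\|y\|_P$.
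Now \eqref{eq:b2} with $\xi=0$ gives the third, as well as $\|\Hb y\|\ge0.6\,\sigma\|y\|_P\ge0.6\,\sigma\|y\|/\Lambda_k$.
This completes the induction step.
As it forces $k\le r$, condition \eqref{eq:stop} must hold at some index not exceeding $r$.
\end{proof}

\begin{lemma}\label{lem:q}
For $1\le k\le m$, we have
\begin{gather}
\|q_k\|_P\le\frac{10}9\Bigl(\|u_*\|+\frac{\ob+s_k}\sigma\Bigr),\qquad |\xi(q_k)|\le\frac{10k}{9\sigma},\label{eq:q1}\\
\chi\eps\|q_k\|\le\tfrac{10}9\bigl((k+2)\tau+2as_k\bigr).\label{eq:q2}
\end{gather}
Furthermore, $s_m\le20(m+1)\tau$ and $\|t_m\|\le\ob+30(m+1)\tau$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:b4} with $\xi=1$ and $a\|q_k\|\le0.1\|q_k\|_P$.
For $1\le j\le k$, orthogonality gives $\|\Hb(q_j-q_{j-1})\|_P=\|t_{j-1}-t_j\|_P\le s_{j-1}$.
Hence, by \eqref{eq:k1} and \eqref{eq:k2},
\[
|\xi(q_j-q_{j-1})|\le\frac{\|q_j-q_{j-1}\|_P}{s_{j-1}}\le\frac{10}{9\sigma}.
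\]
Summation proves the second bound.
Inserting both bounds in the first inequality of \eqref{eq:k1} proves \eqref{eq:q2}, which is also trivially true for $k=0$.

By \eqref{eq:small} and \eqref{eq:q2}, $\chi\eps\|q_m\|\le\frac{10}9(m+2)\tau+\frac1{18}s_m$.
So \eqref{eq:stop} implies $s_m\le20\tau$ or $s_m\le\frac{100}{13}(m+2)\tau$, and in both cases $s_m\le20(m+1)\tau$.
Finally, \eqref{eq:b2} gives
\[
\|t_m\|\le\ob+\tfrac76s_m+\tfrac{10}3(m+2)\tau\le\ob+30(m+1)\tau .\qedhere
\]
\end{proof}

The next lemma compares the computed iterate with an arbitrary trial vector.

\begin{lemma}\label{lem:comp}
Let $1\le k\le m$, $y\in\R^k$, and $\varrho=\|\beta e_1-\Hb y\|+\delta+\eps\|y\|$.
Then $\|y_k-y\|\le2\Lambda_k\varrho/\sigma$, and
\[
\|b-Ax_k\|\le\bigl(1+32(a\Lambda_k)^2\bigr)\varrho+3\delta+4\eps\|y\|.
\]
\end{lemma}
\begin{proof}
Since $\eps\le a\sigma\le0.1\,\sigma/\Lambda_k$, Lemma \ref{lem:key} shows that (E4) applies and that $\sigma_{\min}(\Hb_k+\Delta\Hb)\ge\sigma/(2\Lambda_k)$.
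Let $\rho_k$ be the minimum in (E4), and let $d=\|(\Hb_k+\Delta\Hb)(y_k-y)\|$.
The residual of the perturbed problem at $y$ has norm at most $\varrho$.
Hence $\rho_k^2+d^2\le\varrho^2$ and $\|y_k-y\|\le2\Lambda_kd/\sigma$, which proves the first claim.
Next,
\[
b-Ax_k=V(\beta e_1-\Hb y_k)-f+Fy_k-A(x_k-x_0-Zy_k),
\]
and $\|\beta e_1-\Hb y_k\|\le\rho_k+\delta+\eps\|y_k\|$.
With \eqref{eq:b1} and (E4), this gives
\[
\|b-Ax_k\|\le\rho_k+3\delta+4\eps\|y_k\|\le\rho_k+8a\Lambda_kd+3\delta+4\eps\|y\|.
\]
By the Cauchy--Schwarz inequality, $\rho_k+8a\Lambda_kd\le\varrho\,(1+64(a\Lambda_k)^2)^{1/2}$, and the second claim follows.
\end{proof}

\subsection{Consistent and nearly consistent systems}
The following theorem holds for every $b$, and is most informative when $\omega$ is small.

\begin{theorem}\label{th:A}
Assume \eqref{eq:cond}, {\rm(E1)--(E4)}, and \eqref{eq:small}.
For every $b,x_0\in\R^n$, there is $p\le m\le r$ such that no breakdown occurs through step $p$, $\sigma_{\min}(\Hb_k)\ge\sigma/4$ for $1\le k\le p$, and
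\begin{align}
\|b-Ax_p\|&\le c\,\alpha=c\bigl(\omega+\chi\delta+\chi\eps\|u_*\|\bigr),\label{eq:A1}\\
\|x_p-x_*\|&\le c\,\frac{\|C\|}\sigma\bigl((p+1)\alpha+\eta\|u_*\|\bigr)+c\,\|Z_p-CV_p\|\Bigl(\|u_*\|+\frac\ob\sigma\Bigr).\label{eq:A2}
\end{align}
The last term is absent if $p=0$.
\end{theorem}
\begin{proof}
Let $k\le m$, and suppose that $s_j>20\alpha$ for all $j<k$.
If $k\ge1$, then $\Lambda_k\le2.05$, so $\sigma_{\min}(\Hb_k)\ge\sigma/4$.
By \eqref{eq:k1} and \eqref{eq:q1},
\begin{equation}\label{eq:qA}
\|q_k\|\le2.3\Bigl(\|u_*\|+\frac{\ob+s_k}\sigma\Bigr),\qquad \chi\eps\|q_k\|\le2.3(\alpha+as_k),
\end{equation}
and these bounds are trivial for $k=0$.
If $s_j>20\alpha$ held for all $j\le m$, we would have $20\tau<s_m$ and $5\chi\eps\|q_m\|\le11.5(\frac1{20}+\frac1{40})s_m<s_m$, contrary to \eqref{eq:stop}.
So there is a first index $p\le m$ with $s_p\le20\alpha$.

If $p=0$, then $\|r_0\|\le s_0+\ob+\delta\le22\alpha$ and $\sigma\|u_*\|\le s_0+\chi\delta\le21\alpha$, which prove both bounds.
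Let $p\ge1$.
By \eqref{eq:qA} and \eqref{eq:b2}, we have $\chi\eps\|q_p\|\le c\alpha$ and $\|t_p\|\le c\alpha$.
Lemma \ref{lem:comp} with $y=q_p$ gives \eqref{eq:A1} and $\|y_p-q_p\|\le c\alpha/\sigma$.
Consequently,
\[
\|y_p\|\le c(\|u_*\|+\ob/\sigma),\qquad \eps\|y_p\|\le c\alpha .
\]

To prove \eqref{eq:A2}, put $D=(p\alpha+\eta\|u_*\|)/\sigma$.
By \eqref{eq:qA} and \eqref{eq:q1}, both $a\|q_p\|$ and $a\|q_p\|_P$ are at most $cD$.
Hence \eqref{eq:b4} gives $\|PVq_p-u_*\|\le cD$.
Write $q_p=\xi t_{p-1}+\Hb w$ with $\xi=\xi(q_p)$ and $w\in\R^{p-1}$.
From \eqref{eq:pyth} and Lemma \ref{lem:key}, we have $|\xi|s_{p-1}\le\|q_p\|_P$ and $\|w\|\le c\|q_p\|_P/\sigma$.
Therefore \eqref{eq:b1}, \eqref{eq:qA} at index $p-1$, and \eqref{eq:q1} yield
\[
\|(I-P)Vq_p\|\le|\xi|\ob+\chi\eps\bigl(|\xi|\,\|q_{p-1}\|+\|w\|\bigr)\le c|\xi|\alpha+ca\|q_p\|_P\le cD .
\]
Since $\|V_p\|\le\sqrt p$, we also have $\|V(y_p-q_p)\|\le cD$.
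Thus $\|Vy_p-u_*\|\le cD$.
It remains to use
\[
x_p-x_*=C(Vy_p-u_*)+(Z-CV)y_p+(x_p-x_0-Zy_p).
\]
By (E4) and $\sigma\le\|A\|\,\|C\|$, the last term has norm at most $c\alpha/\|A\|\le c\|C\|\alpha/\sigma$.
\end{proof}

If $b\in\Ra(A)$ and $\delta=\eps=0$, then $\alpha=0$ and $x_p$ solves \eqref{eq:sys} exactly.
The case $\eta=0$ contains \cite[Theorem 2.4]{Mor} and, with Proposition \ref{prop:cond}, shows that \eqref{eq:cond} is necessary and sufficient.
Note also that $\eta$ does not appear in \eqref{eq:A1}.

\subsection{Arbitrary right-hand sides}
When $\omega$ is not small, the constant multiplying it in \eqref{eq:A1} matters.
We now reduce that constant to one.
The difficulty is that $\Lambda_k$, and with it $\|y_k\|$, can be large as the residual norm approaches $\omega$.
The proof selects a step at which the resulting error either is small or is offset by a decrease of the residual.

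\begin{theorem}\label{th:B}
Assume \eqref{eq:cond}, {\rm(E1)--(E4)}, and \eqref{eq:small}.
For every $b,x_0\in\R^n$, there is $k\le m\le r$ such that no breakdown occurs through step $k$ and
\begin{equation}\label{eq:B}
\|b-Ax_k\|\le\omega+c\bigl(\chi\delta+(m+1)^2\tau\bigr),
\end{equation}
where $\tau=\chi\eps\|u_*\|+(\chi\eps+\eta)(\omega+\chi\delta)/\sigma$.
\end{theorem}
\begin{proof}
Put $\tb=(m+1)\tau$, and let $L\ge400$ be an absolute constant, to be fixed below.
If $\ob\le L(m+1)\tb$, then $\alpha\le(L+1)(m+1)^2\tau$, and Theorem \ref{th:A} gives the result.
So assume that
\begin{equation}\label{eq:large}
\ob>L(m+1)\tb .
\end{equation}
Until $L$ is fixed, the constants $c$ do not depend on it.

\emph{Choice of the step.}
Let $\Pi_j$ be the Euclidean orthogonal projector of $\R^{m+1}$ onto $\Ra(\Hb_j)$, with $\Pi_0=0$, and put $\Phi_j=\|\Pi_jt_m\|$.
Let $k$ be the largest $j\in\{1,\dots,m\}$ for which
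\begin{equation}\label{eq:choice}
s_{j-1}\max\{\Phi_j,s_{j-1}\}>L\tb\ob,
\end{equation}
and let $k=0$ if there is none.
Then
\begin{equation}\label{eq:after}
\Phi_js_{j-1}\le L\tb\ob\quad(k<j\le m),\qquad s_k^2\le L\tb\ob\le\ob^2 .
\end{equation}
The bound on $s_k$ follows from the failure of \eqref{eq:choice} at $j=k+1$ if $k<m$, and from $s_m\le20\tb$ and \eqref{eq:large} if $k=m$.
Write $\Phi=\Phi_k$.
Lemma \ref{lem:q} gives $\Phi\le\|t_m\|\le\ob+30\tb\le2\ob$.

\emph{The residual of the Hessenberg problem.}
Let $t=(I-\Pi_k)t_k$.
We have $t_{j-1}-t_j\in\Ra(\Hb_j)$ and $t_k-t_m\in\Ra(\Hb_m)$.
By orthogonality and \eqref{eq:k2},
\[
\|t_{j-1}-t_j\|\le\tfrac43s_{j-1},\qquad \|t_k-t_m\|\le\tfrac43s_k .
\]
For $j>k$, we have
\[
\langle(I-\Pi_k)t_m,\,t_{j-1}-t_j\rangle=\langle(\Pi_j-\Pi_k)t_m,\,t_{j-1}-t_j\rangle\le\tfrac43\Phi_js_{j-1}.
\]
Expand $t=(I-\Pi_k)t_m+(I-\Pi_k)\sum_{j=k+1}^m(t_{j-1}-t_j)$ and use \eqref{eq:after} to obtain
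\[
\|t\|^2\le\|t_m\|^2-\Phi^2+\tfrac83mL\tb\ob+\tfrac{16}9L\tb\ob\le X^2-\Phi^2,
\qquad X:=\ob+30\tb+\tfrac43L(m+1)\tb .
\]
By \eqref{eq:large}, $X\le3\ob$.
Hence
\begin{equation}\label{eq:gain}
\|t\|\le X-\frac{\Phi^2}{6\ob}.
\end{equation}
If $k=0$, then $\|b-Ax_0\|\le\beta+\delta=\|t\|+\delta\le X+\delta$, which gives \eqref{eq:B} once $L$ is fixed.
Let $k\ge1$ from now on.

\emph{The computed iterate.}
We have $t=\beta e_1-\Hb y$, where $y\in\R^k$ is defined by $\Hb(y-q_k)=\Pi_kt_k$.
Put $\theta=\tau/s_{k-1}$.
Since $a\ob\le\tau$,
\begin{equation}\label{eq:theta}
a\Lambda_k\le2\tau/\ob+\theta .
\end{equation}
As $\|\Pi_kt_k\|\le\Phi+\frac43s_k$, the bound on $\sigma_{\min}(\Hb_k)$ gives
\[
\eps\|y\|\le\chi\eps\|q_k\|+\tfrac53\,a\Lambda_k\bigl(\Phi+\tfrac43s_k\bigr)\le c(\tb+\theta\Phi).
\]
The last inequality uses \eqref{eq:q2}, \eqref{eq:theta}, $\Phi\le2\ob$, and $s_k\le\min\{\ob,s_{k-1}\}$.
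We also have $(a\Lambda_k)^2\|t\|\le c(\tau+\theta^2\ob)$.
Lemma \ref{lem:comp} and \eqref{eq:gain} therefore give
\begin{equation}\label{eq:balance}
\|b-Ax_k\|\le X-\frac{\Phi^2}{6\ob}+c_1\bigl(\delta+\tb+\theta\Phi+\theta^2\ob\bigr)
\end{equation}
with an absolute constant $c_1$ independent of $L$.
Fix $L=\max\{400,12c_1\}$.

By \eqref{eq:choice} with $j=k$, one of two cases occurs.
If $\Phi s_{k-1}>L\tb\ob$, then $\theta\le\Phi/(L\ob)$, and
\[
c_1(\theta\Phi+\theta^2\ob)\le\frac{2c_1\Phi^2}{L\ob}\le\frac{\Phi^2}{6\ob}.
\]
If $s_{k-1}^2>L\tb\ob$, then $\theta^2\ob\le\tb$, and
\[
c_1\theta\Phi\le\frac{\Phi^2}{6\ob}+\tfrac32c_1^2\theta^2\ob\le\frac{\Phi^2}{6\ob}+\tfrac32c_1^2\tb .
\]
In both cases \eqref{eq:balance} yields $\|b-Ax_k\|\le X+c(\delta+\tb)$, which implies \eqref{eq:B}.
\end{proof}

Neither $p$ nor $k$ has to be known in advance.
The iterate with the smallest residual norm among $x_0,\dots,x_m$ satisfies both \eqref{eq:A1} and \eqref{eq:B}, and so does any later iterate that improves on it.

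\subsection{Semiconvergence and the number of iterations}
Semiconvergence is not needed for a fixed $\ell$.
It is, however, exactly the condition that keeps $\|B\|$ and $1/\sigma$ bounded uniformly in $\ell$.
It also gives a bound on $m$ that is logarithmic in $1/\tau$.

\begin{theorem}\label{th:semi}
Let $H$ be semiconvergent.
Choose $K\ge1$ and $0<\nu<1$ such that $\|G^iv\|\le K\nu^i\|v\|$ for all $v\in\Ra(A)$ and $i\ge0$.
Then, for every $\ell$, we may take $\sigma=(1-\nu^\ell)/K$.
If {\rm(E1)--(E4)} and \eqref{eq:small} hold with this $\sigma$, and $\tau>0$, then $m=0$ or
\[
m<1+\frac{\log\bigl(K(\|Pr_0\|+\chi\delta)/(18\tau)\bigr)}{\log(1/\kappa)},
\qquad \kappa=\nu^\ell+2K(\chi\eps+\eta)\le\frac{1+19\nu^\ell}{20}.
\]
Conversely, if $\|B\|$ is bounded in $\ell$ and one $\sigma>0$ serves for all $\ell$, then $H$ is semiconvergent.
\end{theorem}
\begin{proof}
Such $K$ and $\nu$ exist because $G$ has spectral radius less than one on $\Ra(A)$.
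The norm $\|v\|_*=\sup_i\nu^{-i}\|G^iv\|$ on $\Ra(A)$ satisfies $\|v\|\le\|v\|_*\le K\|v\|$ and $\|Gv\|_*\le\nu\|v\|_*$.
Hence $K\|Bv\|\ge(1-\nu^\ell)\|v\|$, which justifies the choice of $\sigma$.
The bound on $\kappa$ follows from \eqref{eq:small}.

Define $d_0=\beta e_1$ and $d_{j+1}=d_j-\Hb d_j$ for $j<m$.
Then $d_j=\beta e_1-\Hb(d_0+\dots+d_{j-1})\in\R^{j+1}$, so $s_j\le\|d_j\|_P$, and $\xi(d_j)=1$ for $j<m$.
By \eqref{eq:b3} and \eqref{eq:k1},
\[
PVd_{j+1}=G^\ell PVd_j-g_j,\qquad \|g_j\|\le a\sigma(2\|d_j\|_P+\ob).
\]
Thus $\|PVd_{j+1}\|_*\le\kappa\|PVd_j\|_*+a(1-\nu^\ell)\ob$.
Since $1-\kappa\ge\frac{19}{20}(1-\nu^\ell)$, we obtain $s_j\le K\kappa^js_0+2\tau$.
The bound on $m$ follows from $s_{m-1}>20\tau$ and $s_0\le\|Pr_0\|+\chi\delta$.

For the converse, Proposition \ref{prop:cond} shows that $1$ is not defective.
The powers $G^\ell=I-B$ are bounded, so every eigenvalue has $|\mu|\le1$.
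An eigenvalue $\mu\ne1$ with $|\mu|=1$ would give $\sigma\le\inf_\ell|1-\mu^\ell|=0$, which is impossible.
\end{proof}

\section{Floating point arithmetic and inexact splittings}\label{sec:fp}
We use the standard model of floating point arithmetic with unit roundoff $\uu$, including square roots, and without underflow or overflow \cite[Chapter 2]{Hig}.
The entries of $A$ and $b$ may be rounded on input, so the stored matrix need not be exactly singular.
The Hessenberg problem is solved by Givens rotations and back substitution.
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:fp}
There is an absolute constant $c_0$ with the following property.
If $\gamma=c_0nr^2\uu\le1$ and $\|z_k\|\le\zeta$ at all executed steps $k\le r$, then {\rm(E1)}, {\rm(E2)}, and {\rm(E4)} hold with
\[
\delta=\gamma\bigl(\|b\|+\|A\|_F\|x_0\|\bigr),\qquad \eps=\gamma\|A\|_F\,\zeta .
\]
\end{lemma}

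We turn to (E3).
However the inner steps are carried out, their results satisfy
\begin{equation}\label{eq:defect}
Mz^{(i+1)}=Nz^{(i)}+v_k+f^{(i)},\qquad i=0,\dots,\ell-1,
\end{equation}
for some defects $f^{(i)}$.
These may depend on $k$ and nonlinearly on $v_k$, and they include both rounding errors and the residuals of inexact solves.
Suppose that $\|f^{(i)}\|\le\psi$ throughout.
As in \cite{HK}, solving the recurrence gives $z_k-Cv_k=\sum_iH^{\ell-1-i}M^{-1}f^{(i)}$.
Since $AH^iM^{-1}=G^iAM^{-1}$, we may take
\begin{equation}\label{eq:eta}
\eta=\sqrt r\,\psi\sum_{i=0}^{\ell-1}\|G^iAM^{-1}\|,\qquad \zeta=\|C\|+\psi\sum_{i=0}^{\ell-1}\|H^iM^{-1}\|.
\end{equation}
If $H$ is semiconvergent, the first sum is at most $K\|AM^{-1}\|/(1-\nu)$ for every $\ell$.

\begin{corollary}\label{cor:fp}
Fix $A$, $M$, and $\ell$ satisfying \eqref{eq:cond}, and fix $b,x_0\in\R^n$.
For all sufficiently small $\uu$, each of the following holds for some iterate $x_k$, $k\le r$, computed without breakdown.
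\begin{enumerate}
\item[(i)] If $\psi=O(\uu)$, then $\|b-Ax_k\|\le\|(I-P)b\|+O(\uu)$.
\item[(ii)] If $\psi=O(\uu)$ and $b\in\Ra(A)$, then $\|x_k-x_*\|=O(\uu)$.
\item[(iii)] If $\psi=O(\uu)$ and $M\Nu(A)=\Nu(A^\T)$, then $\|Ax_k-Pb\|$ and $\|A^\T(b-Ax_k)\|$ are $O(\sqrt\uu)$.
\item[(iv)] If $b\in\Ra(A)$ and $\psi$ is a fixed tolerance for which $\eta\le\sigma/80$ in \eqref{eq:eta}, then $\|b-Ax_k\|=O(\uu)$.
\end{enumerate}
The implied constants depend on the fixed data and on the bound for $\psi$.
\end{corollary}
\begin{proof}
In every case $\delta,\eps=O(\uu)$, and \eqref{eq:small} holds for small $\uu$.
If $\psi=O(\uu)$, then $\eta$ and $\|Z_k-CV_k\|$ are $O(\uu)$ as well.
So Theorem \ref{th:B} gives (i), and Theorem \ref{th:A} with $\omega=0$ gives (ii) and (iv).
In (iii), $P$ is orthogonal.
Hence $\|Ax_k-Pb\|^2=\|b-Ax_k\|^2-\omega^2=O(\uu)$ by (i), and $A^\T(b-Ax_k)=A^\T(Pb-Ax_k)$.
\end{proof}

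Part (iv) is a guarantee for a fixed number of inexact splitting steps, the case left open in \cite[section 4]{Mor}, provided that the defects meet the stated tolerance.
Part (iii) proves that the order of accuracy observed in \cite{LHMY} is attained in the present setting.

\subsection{Hermitian and skew-Hermitian splitting and generalized shift splitting}
Both splittings tested in \cite{Mor} satisfy the condition $M\Nu(A)=\Nu(A^\T)$ of part (iii).

For the Hermitian and skew-Hermitian splitting (HSS) \cite{BGN}, let $\mathcal H=(A+A^\T)/2$ be positive semidefinite, $\mathcal S=(A-A^\T)/2$, and $\lambda>0$.
Then $M=(\lambda I+\mathcal H)(\lambda I+\mathcal S)/(2\lambda)$.
If $Ax=0$, then $x^\T\mathcal Hx=0$, so $\mathcal Hx=\mathcal Sx=0$.
Hence $A^\T x=0$ and $Mx=\lambda x/2$.

For the generalized shift splitting \cite{CM}, let
\[
A=\begin{bmatrix}A_1&A_2^\T\\-A_2&0\end{bmatrix},\qquad
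M=\frac12\left(A+\begin{bmatrix}\lambda_1I&0\\0&\lambda_2I\end{bmatrix}\right),
\]
where $A_1+A_1^\T$ is positive definite and $\lambda_1,\lambda_2>0$.
If $Ax=0$, then $x^\T Ax=0$ forces the first block of $x$ to vanish.
Hence $A^\T x=0$ and $Mx=\lambda_2x/2$.

In both cases $M\Nu(A)=\Nu(A)=\Nu(A^\T)$, and this subspace meets $\Ra(A)$ only in $0$.
Thus $\chi=1$, and \eqref{eq:cond} holds for $\ell=1$ and for every $\ell$ such that no eigenvalue $\mu\ne1$ of $H$ has $\mu^\ell=1$.
For these $\ell$ and $\psi=O(\uu)$, both preconditioners give a least squares solution for every $b$, to the accuracy stated in Corollary \ref{cor:fp}(iii).

\section{Examples on sharpness}\label{sec:ex}
In the examples, $M=I$, $\ell=1$, $x_0=0$, $\eta=0$, and $H=I-A$ is semiconvergent.
The only errors are those specified.
The lower bounds thus concern the error model, and not a particular rounding mode.

\subsection{Dependence on the projector}
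Let $0<\varphi\le\pi/4$, $0\le\lambda\le1$, and $w=[0,\cos\varphi,\sin\varphi]^\T$.
Define $A\in\R^{3\times3}$ by
\[
Ae_1=e_1+\lambda\cos\varphi\,e_2,\qquad Ae_2=e_2,\qquad Aw=0 .
\]
Then $H$ is nilpotent on $\Ra(A)=\spn\{e_1,e_2\}$ and $\chi=1/\sin\varphi\ge\sqrt2$, and we may take $\sigma=1/2$.
In each of the following three runs, the method breaks down at step 2 with search space $\spn\{e_1,w\}$.
The lower bounds hold for every $x$ in this space.

\begin{enumerate}
\item Let $\lambda=0$ and $b=e_1+\omega w$ with $\omega>0$, and let there be no errors.
Then $Ax\in\spn\{e_1\}$, so $\|b-Ax\|\ge\omega$.
The least squares residual norm is only $\omega/\chi$.
Hence the leading term of \eqref{eq:B} cannot be lowered.

\item Let $\lambda=0$, $b=e_1+\delta\cot\varphi\,e_2\in\Ra(A)$, and $f=\delta e_3$ with $\delta>0$.
Then $b+f=e_1+\chi\delta w$, and $\|b-Ax\|\ge\delta\cot\varphi\ge\chi\delta/\sqrt2$.

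\item Let $\lambda>0$ and $b=e_1$, and add the error $\eps e_3$, with $\eps=\lambda/\chi$, to the first product $Az_1$.
The result is $e_1+\lambda w$, so $v_2=w$.
Here $\|u_*\|\le\sqrt2$, and
\[
\|b-Ax\|\ge\frac{\lambda\cos\varphi}{\sqrt{1+\lambda^2\cos^2\varphi}}\ge\frac{\chi\eps}2 .
\]
\end{enumerate}
Thus each of the three terms in \eqref{eq:A1} is needed, up to an absolute factor.
For $\lambda=1$, the third run shows that an error of size $\eps=2\sigma/\chi$ can keep the relative residual at or above $1/2$, however large $\chi$ is.

\subsection{The square root for inconsistent systems}
Let $0<s\le1/10$ and
\[
A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}s\\1\end{bmatrix},\qquad
\tilde A=\begin{bmatrix}1&s^2\\0&s^2\end{bmatrix}.
\]
Here $\chi=\sigma=\omega=1$.
Exact GMRES applied to $\tilde A$ satisfies the error model for $A$ with $\eps=\sqrt2s^2$ and $\delta=0$.
Its iterates are $x_0=0$,
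\[
x_1=\frac{2+s}{(1+s)^2+s^2}\,b,\qquad x_2=\begin{bmatrix}s-1\\s^{-2}\end{bmatrix}.
\]
The coefficient of $b$ exceeds $3/2$.
Hence $\|Ax_k-Pb\|=\|A^\T(b-Ax_k)\|$ equals $s$ for $k=0$, exceeds $s/2$ for $k=1$, and equals $1$ for $k=2$.
No iterate is more accurate than order $\sqrt\eps$, so the exponent in Corollary \ref{cor:fp}(iii) cannot be improved within the model.
The example also shows that the last iterate can be much worse than the best one.

\section{Conclusions}\label{sec:conc}
We extended the convergence theorem for GMRES with multistep matrix splitting preconditioning to finite precision, inexact inner steps, and arbitrary right-hand sides.
The assumptions are the spectral condition \eqref{eq:cond}, which is already necessary in exact arithmetic, and the error threshold \eqref{eq:small}.
Under them, some iterate within $\rank A$ steps has residual norm at most $\|(I-P)b\|$ plus a term of first order in the errors.
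For consistent systems, we also obtained a first-order bound on the forward error.
We do not claim that the factor $(m+1)^2$ in \eqref{eq:B} is optimal, and Theorem \ref{th:B} gives no forward error bound for its iterate.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:fp}]
In this proof, $O(\cdot)$ has absolute constants and bounds the norm of a vector or scalar.
Taking $c_0$ large makes $nr\uu$ as small as needed.
We use the usual error bounds for inner products and matrix-vector products \cite[Chapter 3]{Hig}.

A computed basis vector $\hat v_j$ has norm $1+O(n\uu)$, so $\hat v_j=v_j+O(n\uu)$.
The computed initial residual is $r_0+O\bigl(n\uu(\|b\|+\|A\|_F\|x_0\|)\bigr)$, and normalizing it adds an error of the same order.
This proves (E1).

At step $k\le r$, put $W=\|A\|_F\zeta$.
Let $w^{(1)}=Az_k+O(n\uu W)$ be the computed product, and let $w^{(i+1)}$ be the vector after orthogonalization against $\hat v_i$.
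Then
\[
h_{ik}=v_i^\T w^{(i)}+O(n\uu\|w^{(i)}\|),\qquad w^{(i+1)}=w^{(i)}-h_{ik}v_i+O(n\uu\|w^{(i)}\|).
\]
It follows that $\|w^{(i+1)}\|\le(1+O(n\uu))\|w^{(i)}\|$.
So all $w^{(i)}$ and $h_{ik}$ are $O(W)$, and $v_i^\T w^{(i+1)}=O(n\uu W)$.
Normalization gives $h_{k+1,k}v_{k+1}=w^{(k+1)}+O(n\uu W)$.
Summing these relations yields
\[
w^{(i+1)}=\sum_{j=i+1}^{k+1}h_{jk}v_j+O(kn\uu W),\qquad 0\le i\le k .
\]
For $i=0$, this shows that column $k$ of $F$ is $O(kn\uu W)$.
For $i\ge1$, multiplication by $v_i^\T$ gives, as in \cite{Bj},
\[
(U\Hb)_{ik}=\sum_{j=i+1}^{k+1}(v_i^\T v_j)h_{jk}=O(kn\uu W),
\]
while $(U\Hb)_{ik}=0$ for $i>k$.
Hence $F_k$ and $U_{k+1}\Hb_k$ have Frobenius norm $O(k^2n\uu W)$, which proves (E2).

Apply the backward error theorem for Givens QR factorization \cite[Theorem 19.10]{Hig} to $[\Hb_k,\beta e_1]$.
It gives an orthogonal $Q$ such that the computed factor $[\hat R,\hat g]$ satisfies
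\[
[\Hb_k+\Delta_1,\ \beta e_1+\Delta g]=Q[\hat R,\hat g],\qquad \|\Delta_1\|_F=O(k\uu\|\Hb_k\|_F),\quad \|\Delta g\|=O(k\uu\beta).
\]
Since $\|\Hb_k\|_F=O(kW)$, we have $\|\Delta_1\|\le\eps$.
If $\sigma_{\min}(\Hb_k)>\eps$, then $\hat R$ has full column rank and back substitution runs to completion.
By \cite[Theorem 8.5]{Hig}, $y_k$ exactly solves the leading $k$ equations of $(\hat R+\Delta_2)y=\hat g$, where $|\Delta_2|\le O(k\uu)|\hat R|$ entrywise.
So $y_k$ is the minimizer in (E4) with $\Delta\Hb=\Delta_1+Q\Delta_2$, whose norm is $O(k^2\uu W)$.
Finally, the error in forming $x_k$ is $O\bigl(k\uu(\|x_0\|+\sqrt k\,\zeta\|y_k\|)\bigr)$.
All these bounds are covered by the stated $\delta$ and $\eps$ when $c_0$ is large enough.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGN} Z.-Z. Bai, G. H. Golub, and M. K. Ng, \emph{Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems}, SIAM J. Matrix Anal. Appl., 24 (2003), pp.~603--626.
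\bibitem{Bj} \AA. Bj\"orck, \emph{Solving linear least squares problems by Gram--Schmidt orthogonalization}, BIT, 7 (1967), pp.~1--21.
\bibitem{BW} P. N. Brown and H. F. Walker, \emph{GMRES on (nearly) singular systems}, SIAM J. Matrix Anal. Appl., 18 (1997), pp.~37--51.
\bibitem{CM} Y. Cao and S.-X. Miao, \emph{On semi-convergence of the generalized shift-splitting iteration method for singular nonsymmetric saddle point problems}, Comput. Math. Appl., 71 (2016), pp.~1503--1511.
\bibitem{CD} E. Carson and I. Dau\v{z}ickait\.{e}, \emph{The stability of split-preconditioned FGMRES in four precisions}, arXiv:2303.11901.
\bibitem{DGRS} J. Drko\v{s}ov\'a, A. Greenbaum, M. Rozlo\v{z}n\'{\i}k, and Z. Strako\v{s}, \emph{Numerical stability of GMRES}, BIT, 35 (1995), pp.~309--330.
\bibitem{GN} S. G\"uttel and L. Nyman, \emph{An Elman-type bound for flexible GMRES}, arXiv:2612.06045.
\bibitem{HS} K. Hayami and M. Sugihara, \emph{A geometric view of Krylov subspace methods on singular systems}, Numer. Linear Algebra Appl., 18 (2011), pp.~449--469.
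\bibitem{Hig} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.
\bibitem{HK} N. J. Higham and P. A. Knight, \emph{Finite precision behavior of stationary iteration for solving singular systems}, Linear Algebra Appl., 192 (1993), pp.~165--186.
\bibitem{JC} X. Jiao and Q. Chen, \emph{Approximate generalized inverses with iterative refinement for $\epsilon$-accurate preconditioning of singular systems}, arXiv:2009.01673.
\bibitem{LHMY} Z. Liao, K. Hayami, K. Morikuni, and J.-F. Yin, \emph{A stabilized GMRES method for singular and severely ill-conditioned systems of linear equations}, arXiv:2007.10853.
\bibitem{Mor} K. Morikuni, \emph{Multistep matrix splitting iteration preconditioning for singular linear systems}, arXiv:1504.01713.
\bibitem{MH} K. Morikuni and K. Hayami, \emph{Convergence of inner-iteration GMRES methods for rank-deficient least squares problems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~225--250.
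\bibitem{MR} K. Morikuni and M. Rozlo\v{z}n\'{\i}k, \emph{On GMRES for singular EP and GP systems}, arXiv:1705.03153.
\bibitem{PRS} C. C. Paige, M. Rozlo\v{z}n\'{\i}k, and Z. Strako\v{s}, \emph{Modified Gram--Schmidt (MGS), least squares, and backward stability of MGS-GMRES}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~264--284.
\bibitem{PS} C. C. Paige and Z. Strako\v{s}, \emph{Residual and backward error bounds in minimum residual Krylov subspace methods}, SIAM J. Sci. Comput., 23 (2002), pp.~1899--1924.
\bibitem{SS} V. Simoncini and D. B. Szyld, \emph{Theory of inexact Krylov subspace methods and applications to scientific computing}, SIAM J. Sci. Comput., 25 (2003), pp.~454--477.
\bibitem{SHL} K. Sugihara, K. Hayami, and Z. Liao, \emph{GMRES using pseudoinverse for range symmetric singular systems}, arXiv:2201.11429.
\bibitem{Sz} D. B. Szyld, \emph{The many proofs of an identity on the norm of oblique projections}, Numer. Algorithms, 42 (2006), pp.~309--323.
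\end{thebibliography}
\end{document}
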